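\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\DD}{\mathbb D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{\bf The Eigengap Ratio Test under Unmodeled Weak Dependence between Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
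\maketitle

\begin{abstract}
The eigengap ratio test for the number of communities was developed for networks with independent edges, and its authors asked whether it remains valid for correlated data. We give an answer that needs no model for the dependence. Let $\Phi_{ij}$ be the probability of edge $ij$ given all other edges. Suppose that $\Phi$ is entrywise within $n^{o(1)}\sqrt{\rho/n}$ of a matrix $P$ of rank $K=n^{o(1)}$, where $P$ has entries of order $\rho\ge n^{-1/3+2\delta}$, large nonzero eigenvalues, and a regular variance profile. We prove that if the $(K+1)$-th singular value of $\Phi$ is at most $n^{1/6-\delta}\sqrt\rho$, then any fixed number of leading noise eigengaps converge to the gaps of the Airy$_1$ point process. Both bounds on $\Phi$ are required with overwhelming probability. With a fixed search range, the test therefore keeps its size and power without modification. The exponent $1/6$ is sharp. Under the same conditions the largest noise eigenvalue need not have a Tracy--Widom limit for any deterministic centering. The proof uses a local law centered at a random edge whose position is never computed. Dense block models with moderate triadic closure are treated as an example.
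\end{abstract}

\section{INTRODUCTION}

Block models describe a network by a low-rank matrix $P$ of edge probabilities. This is the case for the stochastic block model (SBM) and for its degree-corrected and mixed membership versions, and the rank $K$ is the number of communities. Tests for $K$ have been proposed by \cite{BS}, \cite{Lei}, \cite{HYF} and \cite{JKLW}, among others. Building on \cite{Ona}, \cite{Wu24} proposed to use a ratio of two gaps between eigenvalues of the adjacency matrix; see also \cite{Wu26}. The ratio removes the unknown location and scale of the spectrum, so no model has to be fitted.

The theory of all these tests assumes independent edges. This is doubtful for social networks, where a common friend makes a link more likely. \cite{Wu24} end by asking whether their test is valid for correlated binary data. Since the test fits no model, one would like an answer that assumes no model for the dependence either.

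Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a random undirected graph without self-loops. Our conditions involve only the conditional probabilities
\begin{equation}\label{Phi}
\Phi_{ij}=\PP(A_{ij}=1\mid\text{all other edges}),\qquad i\ne j.
\end{equation}
We put $\Phi_{ii}=P_{ii}$. For independent edges $\Phi=P$. In general $\Phi$ is random, as in the following cases.

\medskip\noindent\textbf{(a) Interacting edges.} In the Markov graphs of \cite{FS}, and in block versions such as that of \cite{Mag}, the log-odds of an edge depends on degrees or on the number of common neighbors.

\medskip\noindent\textbf{(b) Shared random effects.} An unobserved variable affects many edges at once, and $\Phi$ is a posterior mean.

\medskip\noindent\textbf{(c) Unspecified departures.} The law of $A$ is that of a block model multiplied by $e^{\cR(A)}$, and only a bound on the effect of one edge on $\cR$ is known.

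\medskip
Three lines of work in random matrix theory are closest to this problem. First, \cite{AC} and \cite{AEKS} proved Tracy--Widom limits for correlated entries. They assume Gaussian entries with decaying correlations, or decay of joint cumulants of all orders. Particular dependent ensembles, such as regular graphs \citep{HMY}, have been handled through their own symmetries. Second, \cite{GNT} used conditions on the law of one entry given the others. They assume exact conditional centering and obtain the global semicircle law. Third, for sparse matrices with independent entries, \cite{HLY} and \cite{HY} showed that the edge has a random shift, which they compute and which cancels from the gaps. Table~\ref{tab} compares the settings.

\begin{table}[t]
\centering\footnotesize
\caption{Settings covered by the present paper and by related work.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
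Feature & This paper & Wu et al. (2024, 2026) & Alt et al. (2020)\\ \hline
Dependent entries & $\checkmark$ & $\times$ & $\checkmark$\\
Neither independence nor cumulant decay & $\checkmark$ & $\times$ & $\times$\\
Signal of larger order than the noise & $\checkmark$ & $\checkmark$ & $\times$\\
Edge density tending to zero & $\checkmark$ & $\checkmark$ & $\times$\\
Polynomially many communities & $\times$ & $\checkmark$ & --\\ \hline
\end{tabular}
\end{table}

In this paper we show that the test is valid when $\Phi$ is close enough to having rank $K$. Let $\rho$ be the edge density and $\sigma_j$ the $j$-th largest singular value. Under conditions on $P$ and an entrywise bound on $\Phi-P$, stated as (C1)--(C3) below, the null distribution is unchanged if
$$\sigma_{K+1}(\Phi)\le n^{1/6-\delta}\sqrt\rho$$
with overwhelming probability (Theorem~\ref{null}). It can change if $n^{-\delta}$ is replaced by an arbitrarily small constant (Theorem~\ref{sharp}). The result is specific to gaps. Within our conditions, the largest noise eigenvalue can fluctuate on $n^{1/6}$ times the Tracy--Widom scale, with any prescribed compactly supported limit law.

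This last fact is the main obstacle in the proof. Proofs of edge universality usually begin by locating the edge to within roughly one eigenvalue spacing, and our conditions give no formula for its position. The dependence adds an unknown term to the equation for the resolvent, and this term is far too large to neglect. However, it changes little between nearby spectral parameters. We therefore estimate only increments of the equation, and construct the edge by descending through the scales.

The result has limits. We need $\rho\ge n^{-1/3+2\delta}$, $K=n^{o(1)}$, entries of $P$ of the same order, and a fixed search range. The sparsity range is essentially that of \cite{Wu26}, who assume $n^{1/3}\rho/K^2\to\infty$ for independent edges. It is narrower than the range stated in \cite{Wu24}.

\section{METHOD AND THEORETICAL PROPERTIES}

\subsection{Hypothesis Testing}

Let $K_+$ be the number of positive eigenvalues of $P$. A statistic built from the largest eigenvalues of $A$ measures $K_+$, which equals $K$ when $P$ is positive semidefinite. For a fixed integer $r\ge1$, consider
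$$H_0:K_+=K_0\quad\text{versus}\quad H_1:K_0<K_+\le K_{\max}:=K_0+r.$$
With eigenvalues in decreasing order, the statistic of \cite{Wu24} is
$$T=\frac{\lambda_{K_0+1}(A)-\lambda_{K_{\max}+1}(A)}{\lambda_{K_{\max}+1}(A)-\lambda_{K_{\max}+2}(A)}.$$
Let $W$ be a GOE matrix with variances $(1+\delta_{ij})/n$. The variables $n^{2/3}(\lambda_j(W)-2)$ converge jointly to the Airy$_1$ points $\fa_1>\fa_2>\cdots$, whose finite-dimensional laws have densities. The test rejects when $T>c_\alpha$, where $c_\alpha$ is the upper $\alpha$-quantile of
$$T_\infty=(\fa_1-\fa_{r+1})/(\fa_{r+1}-\fa_{r+2}).$$

\subsection{Asymptotic Null Distribution}

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.o.p.\ for every $\epsilon>0$, uniformly in all indices. Operations on vectors are entrywise, and $\av v=n^{-1}\sum_iv_i$. Let $\delta>0$ be fixed, and put $S_{ij}=P_{ij}(1-P_{ij})/(n\rho)$.

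\begin{itemize}
\item[(C1)] $P$ is deterministic and symmetric, of rank $K=n^{o(1)}$. Moreover $c\rho\le P_{ij}\le\min(C\rho,1-c)$, $\sigma_K(P)\ge cn\rho/K$ and $n^{-1/3+2\delta}\le\rho\le1$.
\item[(C2)] There are a number $E_*$ and positive vectors $x,p$ with $\max_ix_i\le C$ and
\begin{equation}\label{fold}
1/x+Sx=E_*\one,\qquad Sp=p/x^2,\qquad\av p=1.
\end{equation}
\item[(C3)] $\max_{i,j}|\Phi_{ij}-P_{ij}|\prec\sqrt{\rho/n}$.
\item[(C4)] $\sigma_{K+1}(\Phi)\prec n^{1/6-\delta}\sqrt\rho$.
\end{itemize}

Condition (C1) does not specify a type of block model. Equations \eqref{fold} are the optimality conditions for minimizing $\max_i\{1/x_i+(Sx)_i\}$, the variational formula for the spectral edge \citep{Leh}. They always have a solution. Thus (C2) only asks that $x$ be bounded, which is the usual requirement for a square-root edge \citep{AEK,AEKS}. Condition (C3) makes the dependence weak for each single edge. By itself it gives only $\sigma_{K+1}(\Phi)\prec n^{1/2}\sqrt\rho$. Condition (C4) says what having rank $K$ means for a dependent network. Both (C3) and (C4) are trivial for independent edges.

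\begin{theorem}\label{null}
Assume (C1)--(C4), and let $\gamma=\av{p^3/x^3}^{-1/3}$. For every fixed $k$,
$$\gamma\,n^{1/6}\rho^{-1/2}\big(\lambda_{K_++1}(A)-\lambda_{K_++j}(A)\big)_{j=2}^k\ \xrightarrow{d}\ (\fa_1-\fa_j)_{j=2}^k.$$
In particular, under $H_0$ we have $T\xrightarrow{d}T_\infty$ and $\PP(T>c_\alpha)\to\alpha$.
\end{theorem}

Thus the dependence changes neither the law nor the scale of the gaps, and the critical values for independent edges can be kept.

\begin{remark}
The law of $T_\infty$ does not depend on $P$. If $H_0$ and (C1)--(C4) hold conditionally on latent variables, for almost every realization, then $T\xrightarrow{d}T_\infty$ unconditionally as well.
\end{remark}

\subsection{Asymptotic Power}

\begin{theorem}\label{power}
Under (C1)--(C4) and $H_1$, we have $\PP(T>n)\to1$.
\end{theorem}

\subsection{Sharpness}

The next theorem shows that the exponent in (C4) cannot be raised, and that Theorem~\ref{null} has no analogue for a single eigenvalue.

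\begin{theorem}\label{sharp}
Let $K=K_0=1$ and $0<\alpha<1$.

(a) Let $n^{-1/3+2\delta}\le\rho\le1/2$. For every constant $b>0$ there are networks satisfying (C1)--(C3), with $\sigma_2(\Phi)\le b\,n^{1/6}\sqrt\rho$ w.o.p., for which $\PP(T>c_\alpha)\to\alpha_b>\alpha$. Moreover $\alpha_b\to1$ as $b\to\infty$.

(b) For every bounded random variable $\xi$ there are networks satisfying (C1)--(C4) with $\rho=1/4$, and constants $L_n$, such that $\lambda_2(A)-L_n\xrightarrow{d}\xi$.
\end{theorem}

In part (b) the gaps remain of order $n^{-1/6}$. The leading noise eigenvalues move together by a much larger random amount, which $T$ ignores.

\section{EXAMPLES}\label{examples}

Condition (C2) holds, with constant $x$ and $p$, when $S$ has constant row sums. It also holds if, for each fixed $\tau\in(0,1)$ and large $n$, every row of $P/\rho$ is entrywise within $\tau$ of at least $c\tau n$ rows. Indeed, \eqref{fold} gives $\av{x^2}\le C$, and $|1/x_i-1/x_j|\le C\tau$ for two such rows. Hence $1/x_i\ge c\sqrt\tau-C\tau$, and we take $\tau$ small. This covers degree-corrected mixed membership models with finitely many membership vectors, each held by a positive fraction of the nodes, and with degree parameters that are constant or have a density bounded below on an interval.

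For any $P$ satisfying (C1) and (C2), multiply the independent-edge law by $e^{\cR(A)}$ and normalize. If changing one edge changes $\cR$ by at most $n^{-5/6-\delta}\rho^{-1/2}$, then $|\Phi_{ij}-P_{ij}|\le Cn^{-5/6-\delta}\sqrt\rho$. Hence (C3) and (C4) hold, whatever the form of $\cR$. Structured dependence can be much stronger, as the next result shows.

\begin{proposition}\label{triad}
Let $P$ be an SBM matrix satisfying (C1) with $\rho=1$, with a fixed number $K$ of communities, each of size at least $cn$. Let $|\beta_1|+|\beta_2|<2$, and define the block-constant matrix $h$ by
$$\logit P_{ij}=h_{ij}+n^{-1}\big[\beta_1\{(P\one)_i+(P\one)_j\}+\beta_2(P^2)_{ij}\big].$$
Suppose that $A$ has probability proportional to
$$\exp\Big\{\sum_{i<j}h_{ij}A_{ij}+\frac{\beta_1}n\#\{\text{two-stars}\}+\frac{\beta_2}n\#\{\text{triangles}\}+\cR(A)\Big\},$$
where changing one edge changes $\cR$ by at most $n^{-5/6-\delta}$. Then (C1)--(C4) hold.
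\end{proposition}

\section{CONCLUDING REMARKS}

Three questions remain open. First, we have proved sharpness for (C4) only, and (C3) may be stronger than necessary. Second, it would be useful to treat sparser networks and polynomially many communities. Third, latent space models with a nonlinear link generally have no low-rank $P$, and they fall outside (C1). The results here are asymptotic, and we have not studied finite-sample accuracy.

\section*{SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Section S.1 fixes notation and Section S.2 gives four preliminary lemmas. Section S.3 proves the local law around a random edge, which is the main new step. Section S.4 proves Theorem~\ref{null}, and Section S.5 proves the remaining results.

\section{Notation}

Constants $c,C>0$ may change from line to line. For vectors, $|v|$ is the maximum norm and $\|v\|$ the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Put
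$$q=\sqrt{n\rho},\quad\Theta=n^{-1/3},\quad\eps=n^{-1/3-\delta},\quad\nu=\delta/10,\quad\eta_*=n^{-2/3+\nu},\quad t=n^{-1/3+\nu}.$$
Then $n^{-1/2}\le1/q\le\eps$. Let the columns of $U$ be an orthonormal basis of the range of $P$. Put $\Pi=I-UU^\top$ and $\Psi=\Phi-P$.

We use three standard facts about $\prec$. For variables with polynomially bounded moments, a bound by a power of $n$ is equivalent to the corresponding bounds on all moments, so it survives conditional expectation. If $X\prec Y$, then $|X|\le MY$ w.o.p.\ for some deterministic $M=n^{o(1)}$. Finally, bounds for a fixed spectral parameter hold for all such parameters simultaneously, by a fine grid and Lipschitz continuity. Saying that $X\prec Y$ on an event $\Omega$ means $1_\Omega X\prec Y$.

Write $S^0$ for the matrix in (C2), and choose $c_0>0$ with $S^0_{ij}\ge2c_0/n$. Let $Z'$ be symmetric with independent centered Gaussian entries of variances $(1+\delta_{ij})(S^0_{ij}-c_0/n)$. Take $A,Z',W$ independent, and for $0\le\tau\le t$ set
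$$X_\tau=\frac Pq+\sqrt{1-\tau}\,\frac{A-P}q+\sqrt\tau\,(Z'+\sqrt{c_0}W),\qquad V=X_t-\sqrt{c_0t}\,W.$$
In Sections S.2 and S.3, either $X=X_\tau$ and $S=S^0$, or $X=V$, $\tau=t$ and $S=S^0-c_0t\one\one^\top/n$. All bounds are uniform in $\tau$.

Put $H=X-P/q$. For a pair $e=\{i,j\}$ with $i\ne j$, let $\cF_e$ be generated by the entries of $A,Z',W$ at all other positions. Define
$$B_e=\E(H_e\mid\cF_e)=\sqrt{1-\tau}\,\Psi_e/q,\quad B_{ii}=H_{ii},\quad D=H-B,\quad N_{ij}=D_{ij}H_{ij}-S_{ij}.$$
For $z=E+\ii\eta$, let
$$G=(X-z)^{-1},\quad g=(G_{ii})_{i\le n},\quad m=\av g,\quad y=Sg,\quad\Delta=1+(z+y)g.$$
Note that $\im y_i\asymp\im m$ and $\|Ge_j\|^2=\im G_{jj}/\eta$. A superscript $e$ means that $H_e$ has been set to zero, which makes the quantity $\cF_e$-measurable. Finally, define
$$\cQ(y,z)=y+S\frac1{z+y}.\qquad\text{For $y=Sg$ this gives}\quad\cQ=S\frac\Delta{z+y}.$$

\section{Preliminary Lemmas}

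\begin{lemma}\label{basic}
(a) $\|H\|+\|B\|+\sum_j|D_{ij}H_{ij}|\prec1$, $\|N\|\prec1/q$ and $\|\Pi B\Pi\|\prec\eps$. Only the last bound uses (C4).

(b) Let $h=(H_{ki})_{i\ne k}$, and let $u$ and $Y$ depend only on variables outside row and column $k$. Then
$$h^\top u\prec\frac{\|u\|}{\sqrt n}+\frac{|u|}q,\qquad h^\top Yh-\sum_{i\ne k}S_{ki}Y_{ii}\prec\frac{\|Y\|_F}n+\frac{\max|Y_{ij}|}q.$$
Also $|Nu|\prec|u|/q$ for deterministic $u$.

(c) For $|z|\prec1$, simultaneously for all $v$ and all $\mu$ in the range of $P$,
$$v^\top G\mu\prec q^{-1}\|\mu\|(\|v\|+\|Gv\|).$$
The same bound holds for the resolvent $G^{(k)}$ of the minor without row and column $k$, with $\mu=(P_{ki}/q)_{i\ne k}$.
\end{lemma}

\begin{proof}
We have $(A_e-P_e)^2=P_e(1-P_e)+(1-2P_e)(A_e-P_e)$. By (C3), both arrays $\xi_e=H_e$ and $\xi_e=q(H_e^2-S_e)$ therefore satisfy
$$\xi_e\prec1/q,\qquad\E(\xi_e\mid\cF_e)\prec1/n,\qquad\E(\xi_e^2\mid\cF_e)\prec1/n.$$
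The last two bounds pass to any smaller $\sigma$-field. Reveal the positions one at a time. Then $\xi_e$ is a martingale difference plus a term $O_\prec(1/n)$. After truncating the Gaussian variables, the matrix Freedman inequality \citep{Tro} gives $\|(\xi_e)\|\prec1$. Also $H_{ii}\prec n^{-1/2}$ and $\sum_{j\ne i}|B_{ij}H_{ij}|\prec n^{-1/2}\|H\|$. This proves all of (a) except the last bound.

Let $v$ be a unit vector with $U^\top v=0$. The span of $U$ and $v$ contains a unit vector $v'=Ua+bv$ with $\|\Phi v'\|\le\sigma_{K+1}(\Phi)$. Since $\|\Psi\|\prec q$, we get $\|Pv'\|\prec q$, and so $\|a\|\prec1/q$. Hence
$$|b|\,\|\Pi\Psi v\|\le\|\Phi v'\|+\|\Psi\|\|a\|\prec q\eps+1.$$
This is uniform in $v$ and proves the last bound.

For (b), reveal row $k$ last. The same decomposition and the scalar Freedman inequality give $\sum_iu_i\xi_{ki}\prec1$ whenever $u$ is predictable and $\|u\|/\sqrt n+|u|/q\prec1$. After normalizing $u$ or $Y$, this proves the linear bound, the diagonal part of the quadratic bound, and the bound on $Nu$. For the off-diagonal part, apply it first to $u_i=\sum_{j<i}(Y_{ij}+Y_{ji})h_j$ and then to $\sum_iu_ih_i$.

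For (c), write $\mu=P\mu'/q$ with $\|\mu'\|\prec\|\mu\|/q$, and use $G\mu=\mu'-G(H-z)\mu'$. Deleting a row and a column changes $\sigma_K(P)$ by $O(\sqrt n\rho)$. The minor thus still has rank $K$, so its range contains the deleted column, and the same argument applies.
\end{proof}

Fix a deterministic $R=n^{o(1)}$ with $R\to\infty$ and $\|H\|\le R/2$ w.o.p. By Weyl's inequality, w.o.p.\ exactly $K_+$ eigenvalues of $X$ exceed $R/2$, and these exceed $2R$.

The next lemma combines the concentration argument of \cite{Cha} with the recursive moment method of \cite{LS} and \cite{HKR}. It asks for no smoothness of the remainder $f_0$. This is why we never need to know how $\Phi$ responds to a change of one edge.

\begin{lemma}\label{self}
Let $f=\sum_eb_eD_e+f_0$, where $\E(D_e\mid\cF_e)=0$. Let $b_e$ and $f^e$ be $\cF_e$-measurable, and let all variables have polynomially bounded moments. Suppose that a deterministic $\Lambda\ge n^{-C}$ satisfies
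$$f_0\prec\Lambda,\qquad\max_e|f-f^e|\prec\Lambda+|f|,\qquad\sum_e|b_eD_e||f-f^e|\prec\Lambda(\Lambda+|f|).$$
Then $f\prec\Lambda$.
\end{lemma}

\begin{proof}
Let $\phi(f)=\bar f|f|^{2k-2}$. Since $\E\,b_eD_e\phi(f^e)=0$,
$$\E|f|^{2k}=\E f_0\phi(f)+\E\sum_eb_eD_e\{\phi(f)-\phi(f^e)\}\le n^\epsilon\Lambda\,\E(\Lambda+|f|)^{2k-1}.$$
H\"older's inequality gives $\|f\|_{2k}\le C_kn^\epsilon\Lambda$ for all $k$ and $\epsilon$.
\end{proof}

Call $S$ regular if $S_{ij}\asymp1/n$ and (C2) holds for it. Put $y_*=-Sx$. The following lemma is a version of the edge analysis in \cite{AEK}.

\begin{lemma}\label{det}
Let $S$ be regular.

(a) On a neighborhood $|y-y_*|,|z-E_*|\le c_2$ there is an analytic scalar function $w=w(y)$, and near $0$ there is an analytic curve $\mathsf y(w)$, with the following properties. Both are real for real arguments and have bounded derivatives, $w(y_*)=0$, $w(\mathsf y(w'))=w'$ and $\cQ(\mathsf y(w),E_*+w^2)=0$. With $\cQ=\cQ(y,z)$,
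\begin{equation}\label{chart}
|y-\mathsf y(w)|\le C|\cQ|,\qquad z-w^2=E_*-\av{p\cQ}+O\big((|w|+|\cQ|)|\cQ|\big).
\end{equation}
If $y=Sg$, then $\im w\asymp\im m$. Also
$$\mathsf x(w):=1/(E_*+w^2+\mathsf y(w))=x-\gamma^{3/2}pw+O(|w|^2).$$

(b) For $E>E_*$ there is a real bounded solution $\bar y(E)$ of $\cQ(\bar y,E)=0$ with $E+\bar y_i\ge c$. It equals $\mathsf y(\sqrt{E-E_*})$ near $E_*$. For each $c'>0$ there is $c''>0$ such that, if $E\ge E_*+c'$ and $|y-\bar y(E)|,\eta\le c''$, then $|y-\bar y(E)|\le(|\cQ(y,z)|+\eta)/c''$.

(c) If $s=o(1)$, then $S'=S-s\one\one^\top/n$ is regular, and its constant $\gamma$ differs from that of $S$ by $o(1)$.
\end{lemma}

\begin{proof}
(a) The matrix $L=S\diag(x^2)$ has Perron eigenvalue one, with right eigenvector $Sp$ and left eigenvector $p$. Thus $\max x_i\ge c$, so $E_*\le C$, and all entries of $x$, $Sp$ and $p$ are of order one. Conjugation by $\diag(Sp)$ turns $L$ into a stochastic matrix with entries at least $c/n$. By Doeblin's bound, $I-L$ has a bounded inverse on $\{v:\av{pv}=0\}$ in the maximum norm.

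Let $\zeta=\av{p(y-y_*)}$. At $(y_*,E_*)$ we have $d\cQ=(I-L)dy-L\one\,dz$, and so $\av{p\,d\cQ}=-dz$. Hence $(y,z)\mapsto(\cQ,\zeta)$ has a boundedly invertible differential. It has an analytic inverse on a ball whose radius does not depend on $n$.

On the curve $\cQ=0$ we have $y-y_*=\theta Sp+O(\theta^2)$, where $\theta=\zeta/\av{pSp}$. Expanding $\av{p\cQ}=0$ to second order gives $z-E_*=\gamma^{-3}\theta^2+O(\theta^3)$. Let $w=\gamma^{-3/2}\theta+O(\theta^2)$ be the analytic square root of this function of $\theta$, and parametrize the curve by $w$. Then \eqref{chart} is Taylor's formula for the inverse map. Since $w$ is a real analytic function of $\zeta$ with positive derivative, $\im w\asymp\im\zeta\asymp\im m$. The expansion of $\mathsf x$ follows from $x^2Sp=p$.

(b) For $E\ge E_*+c'$, the map $v\mapsto1/(E-Sv)$ sends the order interval $[0,x]$ into $[0,(1-c)x]$. It is a contraction there in the norm $|v/p|$. Let $\bar x$ be its fixed point and $\bar y=-S\bar x$. For small $w>0$ we have $\mathsf x(w)\le x$, so uniqueness identifies the two curves. Since $S\diag(\bar x^2)Sp\le(1-c)Sp$, the derivative $\partial_y\cQ$ at $(\bar y,E)$ has a bounded inverse. This gives the stability bound.

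(c) We have $1/\mathsf x+S'\mathsf x=(E_*+w^2-s\av{\mathsf x})\one$. The scalar on the right has a real critical point $w_1=O(s)$. Differentiating there gives $S'\mathsf x'=\mathsf x'/\mathsf x^2$. Thus $\mathsf x(w_1)=x+O(s)$ and $\mathsf x'(w_1)/\av{\mathsf x'(w_1)}=p+O(s)$ solve \eqref{fold} for $S'$.
\end{proof}

By (c), both choices of $S$ in Section S.1 are regular. For a small constant $c_1$, let
$$\DD=\{z:\ E_*-c_1\le E\le R,\ n^{-2/3}\le\eta\le c_1\}.$$
The next lemma follows the Schur complement method; see \cite{EKYY}.

\begin{lemma}\label{weak}
W.o.p., for all $z\in\DD$, we have $|y|\le C$ and $\re(z+y_i)\ge c$, and $|y-y_*|\le c_2/2$ if $E\le E_*+c_1$. Moreover
\begin{equation}\label{entry}
\Upsilon:=\max_{i,j}\Big|G_{ij}+\frac{\delta_{ij}}{z+y_i}\Big|\prec\sqrt{\frac{\im m}{n\eta}}+\Theta,
\end{equation}
and $|\Delta|$ and $|\cQ|$ obey the same bound. For fixed $c'>0$, $E\ge E_*+c'$ and $\eta=n^{-2/3}$, we have $|y-\bar y(E)|\prec\Theta$.
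\end{lemma}

\begin{proof}
First work on the event where $|y|\le C$, $\re(z+y_i)\ge c$ and $\Upsilon\le n^{-1/10}$. Put $\Xi^2=(\im m+\Upsilon)/(n\eta)+\Theta^2$. The identity $G^{(k)}_{ij}=G_{ij}-G_{ik}G_{kj}/G_{kk}$ shows that $G^{(k)}$ has bounded entries and columns of norm $O_\prec(\sqrt n\,\Xi)$.

Off the diagonal, row $k$ of $X$ is $h+\mu$, with $\|\mu\|/q\le Cn^{-1/2}$. Lemma~\ref{basic}(c) gives $|G^{(k)}\mu|\prec\Xi$, and then $\mu^\top G^{(k)}\mu\prec\Xi$. Put $v=G^{(k)}(h+\mu)$. Lemma~\ref{basic}(b) gives $|v|\prec\Xi$ and
$$(h+\mu)^\top v=\sum_{i\ne k}S_{ki}G_{ii}^{(k)}+O_\prec(\Xi).$$
Now use $G_{kj}=-G_{kk}v_j$, $G_{jj}-G^{(k)}_{jj}=G_{kk}v_j^2$ and $-1/G_{kk}=z-X_{kk}+(h+\mu)^\top v$. They give $\Upsilon\prec\Xi$. Since $1/(n\eta)\le\Theta$, this is \eqref{entry}. In particular $\Upsilon+|\cQ|\prec n^{-1/6}$.

We remove the restriction to the event by continuity in $z$. At $z=R+\ii n^{-2/3}$ we have $\|G\|,\|G^{(k)}\|\le2/R$. There the computation applies with $\Xi=\Theta$, and $y,\bar y=o(1)$. Choose a small constant $c_3$, and then $c_1\le c_3$ much smaller. On $E\ge E_*+c_3$, Lemma~\ref{det}(b) improves $|y-\bar y|\le c''$ to $|y-\bar y|\le c''/2$. On $E\le E_*+c_3$, \eqref{chart} improves $|y-y_*|\le c_2$ to $|y-y_*|\le C(c_3+|\cQ|)^{1/2}\le c_2/2$. We enter the second region at $E_*+c_3+\ii n^{-2/3}$, where $y=\mathsf y(\sqrt{c_3})+o(1)$. The bound on $\Upsilon$ improves as well, so all bounds extend to $\DD$.

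The same argument along $\eta=n^{-2/3}$, $E\ge E_*+c'$ gives $|y-\bar y|\prec\sqrt{\Theta\im m}+\Theta$. Since $\im m\le C|y-\bar y|$, the last claim follows.
\end{proof}

Summing $\im m\le C$ over dyadic values of $\eta$ gives the first bound below. The second follows from the spectral theorem.
\begin{equation}\label{trace}
n^{-1}\|G(z)\|_1\prec1,\qquad n^{-1}\|G(z)-G(z')\|_1\le C\im m(z)\quad\text{if }|z'-z|\le\eta/2.
\end{equation}
Near the edge the second bound is smaller than the first by a factor of about $n^{-1/3}$. The next section exploits this gain.

\section{A Local Law around a Random Edge}

Fix $z\in\DD$ and a deterministic vector $y^0$ with $|y^0|\le C$ and $\re(z+y^0_i)\ge c$. Put
$$\Gamma=|y-y^0|/\Theta+\im m/(n^{1/3}\eta).$$

\begin{lemma}\label{loc}
Let $1\le M=n^{o(1)}$, and let $v,a$ be deterministic with $\|v\|,|a|\le1$. On the event $\{\Gamma\le M\}$, we have

(a) $\|Gv\|\prec n^{1/3}$;

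(b) with $b_{\{i,j\}}=n^{-1}(a_i+a_j)G^e_{ij}$,
$$\av{a\Delta}=\sum_eb_eD_e+\frac1n\tr\{\diag(a)\Pi B\Pi G\}-\av{ag\,Ng}+O_\prec(\Theta^2);$$

(c) $\av{a\Delta}\prec\eps$ and $|\cQ|\prec\eps$.
\end{lemma}

\begin{proof}
Let $\chi=e^{-\Gamma/M}$. The entries of $G$ are bounded and $H_e\prec\eps$, so the resolvent identity gives $|\Gamma-\Gamma^e|\le1$ w.o.p. Thus $\chi$ and $\chi^e$ are smaller than any power of $n$ unless $\Gamma\le M\log^2n$. We may restrict every estimate to this event. On it, Lemma~\ref{weak} and the resolvent identity give
\begin{equation}\label{apriori}
\begin{gathered}
|g+1/(z+y^0)|+|\Delta|+\max_{i\ne j}(|G_{ij}|+|G^e_{ij}|)\prec\Theta,\qquad\|Ge_j\|\prec n^{1/6},\\
|g-g^e|\prec|H_e|\Theta,\qquad\frac1n\sum_i|g_i-g_i^e|+|y-y^e|\prec|H_e|\Theta^2,\qquad|\chi-\chi^e|\prec\chi|H_e|\Theta.
\end{gathered}
\end{equation}
In the last bound we used $n^{1/3}\eta\ge\Theta$.

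(a) The real part of $U^\top\diag(z+y^0)^{-1}U$ is at least $n^{-o(1)}I$. We can therefore write $v=(z+y^0)u+Uu'$ with $U^\top u=0$ and $\|u\|+\|u'\|\prec1$. Lemma~\ref{basic}(c) gives $\|GU\|\prec1/(q\eta)\le n^{1/3}$, so we may assume $v=(z+y^0)u$.

Since $u^\top P=0$,
$$u_j+z(Gu)_j=u^\top BGe_j+\sum_{k\ne l}u_kD_{kl}G_{lj}.$$
Write $u^\top B=u^\top\Pi B\Pi+u^\top BUU^\top$. By Lemma~\ref{basic}, the first term is $O_\prec(\eps n^{1/6})$. In the second, with $e=\{k,l\}$, insert
$$G_{lj}=G^e_{lj}-H_e(G^e_{ll}G_{kj}+G^e_{lk}G_{lj}).$$
By \eqref{apriori} and Lemma~\ref{basic}(b), $\sum_lD_eH_eG^e_{ll}=y^0_k+O_\prec(\Theta)$. The resulting error is $O_\prec(\Theta\|u\|\|Ge_j\|)$. The terms containing $G^e_{lk}$ total $O_\prec(\sqrt n\,\Theta^2+\Theta)$. Hence
$$f_j:=(Gv)_j+u_j=\sum_eb'_eD_e+O_\prec(n^{-1/6}),\qquad b'_e=u_kG^e_{lj}+u_lG^e_{kj},$$
where $\sum_{e\not\ni j}|b'_eD_eH_e|\prec n^{1/6}$ and $\sum_{e\ni j}|b'_eD_eH_e|\prec\Theta$. By \eqref{apriori}, $f=\chi f_j$ then equals $\sum_e\chi^eb'_eD_e+O_\prec(n^{-1/6})$.

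Suppose that $\max_i\chi|f_i|\prec\Lambda_0$, with $n^{-1/6}\le\Lambda_0\le n^{1/6}$. This is true for $\Lambda_0=n^{1/6}$. Since $f_j-f_j^e=-H_e\{G^e_{jk}(Gv)_l+G^e_{jl}(Gv)_k\}$,
$$|f-f^e|\prec|H_e|\Theta|f|+|H_e|\times\begin{cases}\Theta(\Lambda_0+|u_k|+|u_l|),&j\notin e,\\ \Lambda_0+1,&j\in e.\end{cases}$$
Using also $\sum_e(|u_k|+|u_l|)^2|D_eH_e|\prec1$, we obtain $\sum_e|b'_eD_e||f-f^e|\prec n^{-1/6}(\Lambda_0+|f|)$. Lemma~\ref{self} replaces $\Lambda_0$ by $(n^{-1/6}\Lambda_0)^{1/2}$. Iterating gives $\chi f_j\prec n^{-1/6}$, and summing squares over $j$ proves (a).

(b) We start from
$$\sum_ia_i(1+zG_{ii})=\tr\{\diag(a)(P/q+B)G\}+\sum_{i\ne j}a_iD_{ij}G_{ij}.$$
We have $PG/q=UU^\top\{I-(H-z)G\}$ and $B-\Pi B\Pi=UU^\top B+\Pi BUU^\top$. Apply (a) to the columns of $U$ and of $\diag(a)U$. It shows that these two matrices contribute $O_\prec(Kn^{1/3})=O_\prec(n\Theta^2)$ to the trace. In the last sum, insert $G_{ij}=G^e_{ij}-H_eG_{ii}G_{jj}+O_\prec(|H_e|\Theta^2)$ and $D_{ij}H_{ij}=S_{ij}+N_{ij}$. This gives (b).

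(c) By Lemma~\ref{basic}(a) and \eqref{trace}, the second and third terms in (b) are $O_\prec(\eps)$. Also
\begin{equation}\label{bsum}
\sum_e|b_eD_eH_e|\prec\Theta.
\end{equation}
So $f=\chi\av{a\Delta}$ equals $\sum_e\chi^eb_eD_e+O_\prec(\eps)$, and $|f-f^e|\prec|H_e|(\Theta^2+\Theta|f|)$. Since $\Theta^3\le\eps^2$, Lemma~\ref{self} gives $f\prec\eps$. Finally, $\cQ=S\{\Delta/(z+y^0)\}+O_\prec(\Theta^2)$, and each coordinate is an average of the type just bounded.
\end{proof}

For $z\in\DD$ with $E\le E_*+c_1$, write $w(z)=w(y(z))$ and define
$$\cE(z)=z-w(z)^2.$$
For an exact square-root edge, $\cE$ would be constant and equal to the position of the edge. Lemma~\ref{loc}(c) determines $\cE$ only up to $\eps$, far above the spacing $n^{-2/3}$. Its increments are much smaller.

\begin{lemma}\label{incr}
Consider $z,z'\in\DD$ with real parts at most $E_*+c_1$, $|z'-z|\le\eta/2$ and $\im w(z)\le3n^{1/3}\eta$. Simultaneously for all such pairs, with $\omega=|w(z)|+\Theta$,
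$$|\cE(z)-\cE(z')|+|\im\cE(z)|\prec\eps\omega+\Theta^{3/2}\omega^{1/2}.$$
\end{lemma}

\begin{proof}
By \eqref{trace}, $\im m(z')\le C\im m(z)$ and $|w(z')|\le C|w(z)|$. Let $w_1,w_2$ be the points of a deterministic $n^{-1}$-net closest to $w(z),w(z')$. By \eqref{entry} and \eqref{chart}, $\Gamma\prec1$ holds at $z$ with $y^0=\mathsf y(w_1)$, and at $z'$ with $y^0=\mathsf y(w_2)$.

By a union bound, we may therefore fix $z,z',w_1,w_2$ and redefine $\omega=|w_1|+|w_2|+\Theta$. Let $\chi$ be the product of the two cutoffs from the previous proof. It suffices to bound
$$f=\chi\{\cE(z)-\cE(z')\}\qquad\text{and}\qquad\chi\im\cE(z).$$
We set $w(y)=0$ outside the neighborhood of Lemma~\ref{det}(a), which changes nothing w.o.p. Where $\chi$ is not negligible, at both points we have $|w|+\im m+|z-E_*|+|g+x|\prec\omega$.

Next, $\av{p\cQ}=\av{(Sp)\Delta/(z+y^0)}+O_\prec(\Theta^2)$. The vector $1/(z+y^0)-x$ is deterministic and is $O_\prec(\omega)$ on the present event. So \eqref{chart} and Lemma~\ref{loc}(c) give
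$$\cE(z)=E_*-\av{a\Delta(z)}+O_\prec(\eps\omega+\Theta^2),\qquad a=xSp,$$
and likewise at $z'$ with the same real vector $a$.

Subtract the two expansions of Lemma~\ref{loc}(b). By \eqref{trace},
$$n^{-1}\tr\big[\diag(a)\Pi B\Pi\{G(z)-G(z')\}\big]\prec\eps\im m\prec\eps\omega.$$
Both terms $\av{ag\,Ng}$ equal the real number $\av{ax\,Nx}$ up to $O_\prec(\omega/q)$. Thus
$$f=\sum_e\chi^e\{b_e(z')-b_e(z)\}D_e+O_\prec(\eps\omega+\Theta^2).$$
Because $\cE$ is quadratic in $w$, \eqref{apriori} gives $|f-f^e|\prec|H_e|(\omega\Theta^2+\Theta|f|)$. By \eqref{bsum}, Lemma~\ref{self} applies with $\Lambda=\eps\omega+\Theta^{3/2}\omega^{1/2}\ge\Theta^2$.

For $\chi\im\cE(z)$, take imaginary parts instead of differences, and use $n^{-1}\|\im G\|_1=\im m$.
\end{proof}

\begin{lemma}\label{law}
There is a random real number $E_+$ such that the following hold w.o.p.

(a) $E_+=E_*+o(1)$, and $|w(z)-\sqrt{z-E_+}|\le n^{-\nu/6}\Theta$ on
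$$\DD_+=\big\{z:\ \eta_*\le|z-E_+|\le c,\ \ \eta\ge n^{-2/3},\ \ \eta\ge n^{-1/3}\sqrt{(E_+-E)_+}\big\}.$$

(b) $X$ has no eigenvalue in $[E_++\eta_*,R]$. For fixed $k$ and $1\le j\le k$, $|\lambda_{K_++j}(X)-E_+|\le C\eta_*$.
\end{lemma}

\begin{proof}
Put $\vartheta=n^{-\nu/5}\Theta$. When $|w(z)|\ge\frac12\sqrt{\eta_*}$, the left side in Lemma~\ref{incr} is at most $\vartheta|w(z)|$ w.o.p.

We first construct $E_+$. Take $\eta_j=(3/4)^j\eta_0$, with $\eta_0\in[c_1/4,c_1/2]$ chosen so that $\eta_J=\eta_*$ for some $J$. Define
$$z_j=E_j+\ii\eta_j,\qquad E_0=E_*,\qquad E_{j+1}=\re\cE(z_j).$$
By \eqref{chart} and Lemma~\ref{weak}, $\cE=E_*+o(1)$ uniformly, so these points stay in the domain. We claim that $|\cE(z_j)-E_j|\le\eta_j/4$. This is true for $j=0$. If it is true for $j$, then $|w(z_j)|^2\in[\frac34\eta_j,\frac54\eta_j]$ and $|z_{j+1}-z_j|\le\eta_j/2$. Lemma~\ref{incr} applies and gives $|\cE(z_{j+1})-E_{j+1}|\le2\vartheta\sqrt{\eta_j}\le\eta_{j+1}/4$.

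Set $E_+=\re\cE(z_J)$. Summing the increments from $j$ to $J$ gives
$$|\cE(z_j)-E_+|\le C\vartheta\sqrt{\eta_j}.$$

Now let $z\in\DD_+$ and $\kappa=|z-E_+|$. Choose $j$ with $\kappa\le\eta_j\le4\kappa/3$. Move horizontally from $z_j$ to $E+\ii\eta_j$, and then down to $z$. This takes $O(\log n)$ steps, each of length at most half the current height. Every point $z'$ on the path has $|z'-E_+|\in[\kappa,2\kappa]$ and $\im\sqrt{z'-E_+}\le2n^{1/3}\im z'$. We show by induction on the steps that
$$|w(z')^2-(z'-E_+)|=|\cE(z')-E_+|\le C\vartheta\sqrt\kappa\log n.$$
This error is $o(\kappa)$. So, by continuity, $w$ stays near one branch of the square root. It is the principal branch, since $\im w(z_j)>0$. Thus $|w(z')-\sqrt{z'-E_+}|\le C\vartheta\log n$, and $\im w(z')\le3n^{1/3}\im z'$. Lemma~\ref{incr} then applies to the next step, which adds at most $2\vartheta\sqrt\kappa$ to the error. This proves (a).

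For (b), an eigenvalue at $E$ would give $\im m(E+\ii n^{-2/3})\ge\Theta$. For $E_++\eta_*\le E\le E_++c$, part (a) shows that this quantity is $o(\Theta)$. For $E_*+c/2\le E\le R$, Lemma~\ref{weak} lets us apply Lemma~\ref{loc}(c) with $y^0=\bar y(E)$. Lemma~\ref{det}(b) then gives $\im m\prec\eps$. So there is no eigenvalue in $[E_++\eta_*,R]$, and $\lambda_{K_++1}\le E_++\eta_*$.

Finally, let $E=E_+-L\eta_*$ for a large constant $L$. If at most $k$ eigenvalues lay within $L\eta_*$ of $E$, we would have
$$c\sqrt{L\eta_*}\le\im m(E+\ii\eta_*)\le\frac k{n\eta_*}+\frac2L\im m(E+\ii L\eta_*)\le o(\sqrt{\eta_*})+C\sqrt{\eta_*/L}.$$
This is false for large $L$. Hence $\lambda_{K_++k}\ge E_+-2L\eta_*$.
\end{proof}

\section{Proof of Theorem \ref{null}}

The proof has three steps. We smooth the eigenvalues, compare $X_0=A/q$ with $X_t$, and identify the limit for $X_t$.

\medskip\noindent\textbf{Step 1: smoothing.} We adapt the regularized eigenvalues of \cite{LLM}. They suit our purpose because they require no centering. Put $\ell=n^{-2/3-\nu}$ and $\eta_1=n^{-2/3-2\nu}$. Let $\varphi(u)$ be the probability density proportional to $\prod_{j=1}^J(u^2+j^2)^{-1}$, where now $J$ is a fixed integer with $(2J-1)\nu\ge2$. Define
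$$\cN_E(X)=\sum_i\int_{-\infty}^{(\lambda_i-E)/\eta_1}\varphi(u)\,du.$$
By partial fractions, its matrix gradient is
$$\nabla\cN_E=\eta_1^{-1}\varphi\big((X-E)/\eta_1\big)=\sum_{j\le J}C_j\im G(E+\ii j\eta_1)$$
for some real constants $C_j$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2/3]$ and to $1$ on $[-1/3,\infty)$. Set
$$\tilde\lambda_i=\int_0^\infty\psi(\cN_E-i)\,dE.$$
We have $\cN_E\ge i-C/n$ for $E\le\lambda_i-\ell$, and $\cN_E\le i-1+C/n$ for $E\ge\lambda_i+\ell$. So $|\tilde\lambda_i-\lambda_i|\le\ell$ if $\lambda_i\ge\ell$, and only $|E-\lambda_i|\le\ell$ contributes to derivatives of $\tilde\lambda_i$. The matrix $\nabla\tilde\lambda_i$ is positive semidefinite. Its trace is at most one, because $\tr\nabla\cN_E=-\partial_E\cN_E$.

For a smooth compactly supported function $F_0$, put
$$F(X)=F_0\Big(\big(\gamma n^{2/3}(\tilde\lambda_{K_++1}-\tilde\lambda_{K_++j})\big)_{j=2}^k\Big).$$
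Let $\partial_e$ be the derivative in the symmetric pair of entries at $e$, where $e$ may be diagonal. At $X=X_\tau$ we claim that, w.o.p.,
\begin{equation}\label{deriv}
\|\nabla F\|_1\le Cn^{2/3},\qquad\|(\nabla F)U\|\prec n^{2/3+\nu}/q,\qquad|\partial_e^jF|\le n^{-1/3+4\nu}\quad(j=1,2,3),
\end{equation}
and that the last bound persists if $X_e$ is changed by at most $\Theta$.

The first bound follows from the trace bound. The second follows from $\|GU\|\prec1/(q\eta_1)$ and the length $2\ell$ of the range of $E$. For the third, Lemma~\ref{law} places this range within $C\eta_*$ of $E_+$. There $\im G_{ii}(E+\ii\eta_*)\le C\sqrt{\eta_*}$ by Lemmas \ref{weak} and \ref{law}. The function $\eta\im G_{ii}$ increases in $\eta$, and $|\partial_\eta G_{ij}|\le\max_l\im G_{ll}/\eta$. Therefore
$$|G_{ij}|\le C,\qquad|\im G_{ij}|\le n^{-1/3+4\nu}\qquad\text{for }\eta_1\le\eta\le\eta_*.$$
By the resolvent series, these bounds persist up to constants when $X_e$ changes by at most $\Theta$. Each $\partial_e^j\cN_E$ is a combination of imaginary parts of products of $j$ entries of $G$, so it is $O(n^{-1/3+4\nu})$. In particular $\cN_{\lambda_i\pm\ell}$ changes by $o(1)$. As $\cN_E$ is monotone in $E$, the contributing range of $E$ does not grow. The chain rule proves \eqref{deriv}. On the exceptional event, all these derivatives are polynomially bounded.

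\medskip\noindent\textbf{Step 2: comparison.} Let $h_e=\sqrt{1-\tau}(A_e-P_e)/q$. Gaussian integration by parts gives
$$\frac d{d\tau}\E F(X_\tau)=\frac12\sum_e\E\Big\{S^0_e\,\partial_e^2F-\frac{h_e\,\partial_eF}{1-\tau}\Big\}+O(n^{1/6+4\nu}),$$
where the sum is over off-diagonal pairs and the error covers the diagonal.

Condition on the other edges and on all Gaussian variables. Then $h_e$ has mean $B_e$ and variance $(1-\tau)S^0_e+O_\prec(1/(nq))$, and $|h_e|\le1/q$. A Taylor expansion at $h_e=0$ and \eqref{deriv} give
$$\E(h_e-B_e)\partial_eF=(1-\tau)S_e^0\,\E\partial_e^2F+O_\prec\big(n^{-1/3+4\nu}/(nq)\big).$$
The second derivatives cancel. The remaining sum $\sum_eB_e\partial_eF$ equals $\tr(B\nabla F)+O_\prec(n^{1/6+4\nu})$, and
$$|\tr(B\nabla F)|\le\|\Pi B\Pi\|\|\nabla F\|_1+2K\|B\|\|(\nabla F)U\|\prec\eps n^{2/3+\nu}.$$
Integrating over $0\le\tau\le t$, we obtain
\begin{equation}\label{comp}
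|\E F(X_0)-\E F(X_t)|\prec t\eps n^{2/3+4\nu}=n^{-\delta/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: the limit for $X_t$.} We use Theorem 2.2 of \cite{LY}, together with their Definition 2.1, the remarks following it, and their Lemma 2.3. For a right edge it gives the following.

\begin{quote}
Let $V$ be deterministic and symmetric, with $\|V\|\le n^C$ and $m(z)=n^{-1}\tr(V-z)^{-1}$. Suppose that $V$ has no eigenvalue in $[E_++\eta_*,E_++c]$, and $i_0$ eigenvalues above this interval. Suppose also that $\im m(z)\asymp\im\sqrt{z-E_+}$ whenever $|E-E_+|\le c$ and $\eta_*+\sqrt{\eta_*(E_+-E)_+}\le\eta\le c$. If $n^c\sqrt{\eta_*}\le s\le n^{-c}$, then there is $E_s$ such that, for fixed $k$,
$$\big(\gamma_sn^{2/3}(\lambda_{i_0+j}(V+\sqrt sW)-E_s)\big)_{j\le k}\xrightarrow{d}(\fa_j)_{j\le k}.$$
Here $\gamma_s=(-s^3m''(\xi)/2)^{-1/3}$, and $\xi$ is the subordination point of the edge of the free convolution, that is, the first solution of $sm'(\xi)=1$ to the right of $E_++\eta_*$.
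\end{quote}

We apply this conditionally on $V$, with $s=c_0t$. By Lemma~\ref{law}, w.o.p.\ the first assumption holds with $i_0=K_+$. The second holds when $\eta\ge(E-E_+)/2$, because there $\im\sqrt{z-E_+}\ge c\sqrt{\eta_*}\gg\Theta$. For smaller $\eta$, the distance from $E$ to the spectrum is at least $(E-E_+)/2$. So $\im m/\eta$ is comparable to its value at $\eta=(E-E_+)/2$, and the assumption holds there too.

It remains to find $\gamma_s$. By Lemmas \ref{det}, \ref{weak} and \ref{law},
$$m(z)=\text{const}+\gamma^{3/2}\sqrt{z-E_+}+o(t)$$
when $E-E_+\asymp t^2$ and $n^{-2/3}\le|\eta|\le Ct^2$. This extends to $|\eta|<n^{-2/3}$, since $m$ varies across that strip by at most $C\im m(E+\ii n^{-2/3})=o(t)$. By Cauchy's estimates we may differentiate the expansion. This gives $\xi-E_+=(1+o(1))\gamma^3s^2/4$ and $\gamma_s=\gamma+o(1)$.

The unknown $E_s$ cancels from the gaps. Hence $\E F(X_t)\to\E F_0((\fa_1-\fa_j)_{j=2}^k)$. With \eqref{comp} and $n^{2/3}\ell\to0$, this proves the convergence of the gaps of $A$. The statement about $T$ follows by the continuous mapping theorem. \qed

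\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem \ref{power}]
By Weyl's inequality and $\|A-P\|\prec q$, the numerator of $T$ is at least $cn\rho/K$ w.o.p. The denominator is at most $\lambda_{K_++1}-\lambda_{K_++r+2}$, which is $O_P(n^{-1/6}\sqrt\rho)$ by Theorem~\ref{null}. Finally, $n^{7/6}\sqrt\rho/K\ge n^{1+\delta-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Let $P=\rho\one\one^\top$, and let $\PP_0$ be the independent-edge law, which satisfies (C1)--(C4). Take $k=r+2$. Choose a smooth $F_0\ge0$, compactly supported in the open set of gap vectors whose ratio exceeds $c_\alpha$, such that $Y=F_0((\fa_1-\fa_j)_{j=2}^k)$ is not almost surely zero. With $F$ as in Step 1 and a constant $L>0$, let $d\PP\propto e^{LF(A/q)}d\PP_0$.

The density is bounded, so \eqref{deriv} also holds w.o.p.\ under $\PP$. The quantity $\logit\Phi_e-\logit\rho$ is $L$ times the change in $F$ when $A_e$ goes from $0$ to $1$. By \eqref{deriv}, for $i\ne j$,
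$$\Psi_{ij}=2L\rho(1-\rho)q^{-1}(\nabla F)_{ij}+O(1/n).$$
Hence (C3) holds, and $\sigma_2(\Phi)\le\|\Psi\|\le CLn^{1/6}\sqrt\rho+O(1)$, with $C$ independent of $L$. We take $L=b/(2C)$. Theorem~\ref{null} under $\PP_0$ gives
$$\PP(T>c_\alpha)\to1-\frac{1-\alpha}{\E e^{LY}}.$$
This exceeds $\alpha$, and it tends to one as $L\to\infty$.

(b) Let $\rho=1/4$ and $\rho_\xi=\rho+n^{-1/2}\xi\sqrt{\rho(1-\rho)}/(1-2\rho)$. Given $\xi$, draw the edges independently with probability $\rho_\xi$. Then $\Phi_e$ is the posterior mean of $\rho_\xi$ given the other edges, so (C3) holds with $P=\rho\one\one^\top$. Observing $A_e$ multiplies the posterior density by $1+O(n^{-1/2})$. It therefore changes the posterior mean by $O(1/n)$. Thus $\Phi_e=\E(\rho_\xi\mid A)+O(1/n)$ for every $e$, and $\sigma_2(\Phi)=O(1)$.

Given $\xi$, the number $\lambda_2(A)+\rho_\xi$ lies between the two largest eigenvalues of the Wigner matrix $A-\E(A\mid\xi)$. By rigidity \citep{EYY}, both equal
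$$2\sqrt{n\rho_\xi(1-\rho_\xi)}+o_P(1)=2\sqrt{n\rho(1-\rho)}+\xi+o_P(1).\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{triad}]
Condition (C2) was checked in Section~\ref{examples}. For (C3) we derive mean-field equations, as in \cite{CD}. Let $\Phi^0$ be the conditional probabilities computed without $\cR$. Then $\Phi_{ij}-\Phi^0_{ij}=O(n^{-5/6-\delta})$, and for $i\ne j$,
\begin{equation}\label{mf}
\logit\Phi^0_{ij}=h_{ij}+n^{-1}\big[\beta_1\{(A\one)_i+(A\one)_j\}+\beta_2(A^2)_{ij}\big]+O(1/n).
\end{equation}
Let $f=n^{-1}\{(A-\Phi^0)Y\}_{ij}$, where $Y$ is $A$, $\Phi^0$ or $\one\one^\top$. Changing one edge changes $f$, and each entry of $\Phi^0$, by $O(1/n)$. Apply Lemma~\ref{self} with $D_{ik}=A_{ik}-\Phi_{ik}$, and with $b_{ik}$ equal to $Y_{kj}/n$ evaluated at $A_{ik}=0$. It gives $f\prec n^{-1/2}$.

So $A$ can be replaced by $\Phi^0$ in \eqref{mf} at a cost $O_\prec(n^{-1/2})$. The logistic function is $\frac14$-Lipschitz. Hence $d=\max|\Phi^0_{ij}-P_{ij}|$ satisfies
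$$d\le\tfrac12(|\beta_1|+|\beta_2|)d+O_\prec(n^{-1/2}),$$
which proves (C3). By Lemma~\ref{basic}(a), $\tilde A=A-P$ then has norm $O_\prec(\sqrt n)$.

Linearizing \eqref{mf} gives, with $\circ$ the entrywise product,
$$\Psi=S^0\circ\big\{\beta_1(\tilde A\one\one^\top+\one\one^\top\tilde A)+\beta_2(P\tilde A+\tilde AP+\tilde A^2)\big\}+\Psi',\qquad\|\Psi'\|\prec n^{1/6-\delta}.$$
The entrywise product with $S^0$ is a combination, with coefficients $O(1/n)$, of the maps $Y\mapsto I_aYI_b$, where $I_a$ is the coordinate projection onto community $a$. These projections commute with $\Pi$. Since $\Pi P=0$ and $\Pi\one=0$,
$$\|\Pi\Psi\Pi\|\prec\|\tilde A\|^2/n+n^{1/6-\delta}\prec n^{1/6-\delta}.$$
Subtracting from $\Phi$ the Schur complement of its block $U^\top\Phi U$ leaves a matrix of rank $K$. Therefore
$$\sigma_{K+1}(\Phi)\le\|\Pi\Psi\Pi\|+\|\Psi\|^2\|(U^\top\Phi U)^{-1}\|\prec n^{1/6-\delta},$$
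which is (C4).
\end{proof}

\end{document}
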